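# A Three-Term Proof of the Covariance Formula for Standardized Group-Relative Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

With binary rewards, the covariance of the standardized group-relative gradient is a sum of three matrices, one for the success count and one for each reward class (Anonymous, 2026). We prove this by writing the estimator itself as a sum of three uncorrelated vectors. The proof needs no sample class means, no conditioning on the success count, and no law of total covariance. It covers every group size under finite second moments, and the two within-class coefficients come from the largest, average, and smallest reward in the group. We also reprove the accompanying influence-function theorem, replacing its Taylor expansion, event splitting, and concentration bound by one exact identity.

## 1 Introduction

Once the rewards are drawn, the update of Group Relative Policy Optimization (GRPO; Shao et al., 2024) is linear in the scores. Its weights send a constant to zero and send the reward to the group's standard deviation. For binary rewards, a score is a constant, plus a multiple of the reward, plus centered noise from its class. These observations give the mean and covariance of the update together.

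We use them in Section 4 to prove the main result of Anonymous (2026), their Theorem 1, at full strength. Section 5 treats their large-group result, Theorem 3. The statements belong to that paper, and we keep its numbering. Our contribution is the proofs, which assume none of its results.

**Relation to the existing proof.** The only earlier proof of the covariance formula that we know is the original one. It conditions on the success count $K$ and rewrites a mixed-group update as a multiple of the difference of two sample class means. It then uses the conditional independence and conditional covariances of those means, applies total covariance, and evaluates binomial moments restricted to $0<K<G$. The class means average over random index sets that may be empty, which is why conditioning is needed. We never form them, so these steps drop out.

## 2 Related work and proof distinctions

**Class means and expected updates.** The class-mean form of the update appears in Thrampoulidis et al. (2025) and is Theorem 1 of Bay & Yearick (2026). Davis & Recht (2025) compute expected updates by conditioning on a leave-one-out count, and He et al. (2026) condition on the full count. The explicit values of the binary-reward advantages, which we square below, are well known (e.g., Wang et al., 2026).

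**Unstandardized estimators.** Zhou et al. (2026) analyze the group-relative gradient as a U-statistic and also treat standardization asymptotically. Han & Hu (2026) view the unstandardized update as a sample covariance and give its exact variance. That formula does not include a random denominator.

**Borrowed devices.** Our tools are classical. Drawing an outcome for each class and letting the label select one is the potential-outcomes construction (Neyman, 1923; Rubin, 1974). Substituting a linear model into weights that sum to zero is the textbook calculation for a least-squares slope (Seber & Lee, 2003). Clearing a random denominator before approximating is familiar from ratio estimation (Cochran, 1977).

## 3 Estimator and assumptions

Let $(r_i,s_i)$, $1\le i\le G$, be independent copies of a pair $(r,s)$, where the reward $r$ is real and the score $s$ is a finite-dimensional vector. Write

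$$\bar r=\frac1G\sum_i r_i,\qquad \hat\sigma^2=\frac1G\sum_i(r_i-\bar r)^2,\qquad w_i=\frac{r_i-\bar r}{G\hat\sigma},\qquad \hat g_G=\sum_i w_is_i,$$

with all $w_i=0$ when $\hat\sigma=0$. Since $\sum_i(r_i-\bar r)=0$ and $\sum_i(r_i-\bar r)r_i=G\hat\sigma^2$, every group satisfies

$$\sum_i w_i=0,\qquad \sum_i w_ir_i=\hat\sigma. \tag{1}$$

## 4 Finite-group covariance from three uncorrelated terms

Suppose $r\in\{0,1\}$, $p=\Pr(r=1)$, and $\mathbb E\|s\|^2<\infty$. We do not assume $\mathbb Es=0$, so empirical response pools are included. If $p\in\{0,1\}$, all weights vanish and $\hat g_G=0$. Otherwise, let $\mu_+,\Sigma_+$ be the mean and covariance of the score in the class $r=1$. Define $\mu_-,\Sigma_-$ likewise for $r=0$, and set $\Delta=\mu_+-\mu_-$.

**Theorem 1** (Finite-group mean and covariance; Anonymous, 2026). *Let $G\ge2$ and $0<p<1$. Then*

$$\mathbb E\hat g_G=m_G(p)\Delta,\qquad \operatorname{Cov}(\hat g_G)=v_G(p)\Delta\Delta^\top+a_G(p)\Sigma_++b_G(p)\Sigma_-,$$

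*where*

$$m_G(p)=\sum_{k=1}^{G-1}\binom Gk p^k(1-p)^{G-k}\sqrt{\tfrac kG\left(1-\tfrac kG\right)},\qquad v_G(p)=p(1-p)(1-G^{-1})-m_G(p)^2,$$

$$a_G(p)=\frac{(1-p)-(1-p)^G}{G},\qquad b_G(p)=\frac{p-p^G}{G}.$$

*Proof.* Generate the sample from $3G$ independent variables: rewards $r_i$, centered class-one scores $U_i$, and centered class-zero scores $V_i$. Setting $s_i=\mu_-+r_i\Delta+r_iU_i+(1-r_i)V_i$ gives i.i.d. pairs with the required law. By (1),

$$\hat g_G=\hat\sigma\Delta+\sum_i r_iw_iU_i+\sum_i(1-r_i)w_iV_i. \tag{2}$$

The scalar coefficients are bounded functions of the rewards. Each $U_i$ or $V_i$ has mean zero and is independent of all the other draws. Hence $\mathbb E\hat g_G=(\mathbb E\hat\sigma)\Delta$, and all summands in (2) are uncorrelated, so

$$\operatorname{Cov}(\hat g_G)=\operatorname{Var}(\hat\sigma)\,\Delta\Delta^\top+\mathbb E\Big[\sum_i r_iw_i^2\Big]\Sigma_++\mathbb E\Big[\sum_i(1-r_i)w_i^2\Big]\Sigma_-. \tag{3}$$

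Because $\hat\sigma^2=\bar r(1-\bar r)$, we have $\mathbb E\hat\sigma=m_G(p)$ and $\mathbb E\hat\sigma^2=p-p^2-p(1-p)/G$. Thus $\operatorname{Var}(\hat\sigma)=v_G(p)$. Finally,

$$G\sum_i r_iw_i^2=\max_i r_i-\bar r,\qquad G\sum_i(1-r_i)w_i^2=\bar r-\min_i r_i. \tag{4}$$

Indeed, all four sides vanish in a unanimous group. In a mixed group the left sides are $\bar r(1-\bar r)^2/\hat\sigma^2=1-\bar r$ and $(1-\bar r)\bar r^2/\hat\sigma^2=\bar r$. The maximum, average, and minimum reward have means $1-(1-p)^G$, $p$, and $p^G$, which gives $a_G(p)$ and $b_G(p)$. □

**Corollary 2** (Large-group limit; Anonymous, 2026). *For a fixed distribution as in Theorem 1,*

$$G\operatorname{Cov}(\hat g_G)\to\tfrac14(1-2p)^2\Delta\Delta^\top+(1-p)\Sigma_++p\Sigma_-.$$

*Proof.* The formulas give $Ga_G(p)\to1-p$ and $Gb_G(p)\to p$. For $v_G$, apply Theorem 3 below, whose proof does not use this section, to the scalar score $r-p$. By (1) its estimator is $\hat\sigma$. With $\sigma^2=p(1-p)$, its influence function is

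$$\frac{(r-p)^2-\sigma^2}{2\sigma}=\frac{(1-2p)(r-p)}{2\sigma},$$

which has variance $(1-2p)^2/4$. □

**What the coefficients measure.** By (4), $Ga_G(p)$ is pass@$G$ minus pass@1, the expected gain from keeping the best response instead of a random one. Likewise, $Gb_G(p)$ is the expected loss from keeping the worst. Their sum is the probability that the group is mixed.

**Other advantage rules.** The derivation of (3) used only that the weights are functions of the rewards and sum to zero. It holds for any such weights once $\hat\sigma$ is replaced by $\sum_iw_ir_i$. This covers leave-one-out baselines and a stabilized denominator $\hat\sigma+\varepsilon$. It also covers rules that weight equally rewarded responses differently, for which the class-mean form is unavailable.

**A direct check.** For $G=2$, the estimator is $(r_1-r_2)(s_1-s_2)/2$. Its mean is $p(1-p)\Delta$ and its second moment is $\frac12p(1-p)(\Delta\Delta^\top+\Sigma_++\Sigma_-)$. This matches $m_2=p(1-p)$ and $v_2+m_2^2=a_2=b_2=p(1-p)/2$.

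## 5 First-order analysis with an exact remainder

Now allow real rewards, and assume $|r|\le R$, $\|s\|\le S$, and $\mathbb Es=0$. Put $\mu=\mathbb Er$, $\sigma^2=\operatorname{Var}(r)>0$, and $a=\mathbb E[(r-\mu)s]$. The distribution stays fixed as $G$ grows.

**Theorem 3** (Influence function; Anonymous, 2026). *The estimator $\hat g_G$ converges to $a/\sigma$ in mean and in probability. With*

$$\psi(r,s)=\frac{(r-\mu)s-a}{\sigma}-\frac{a}{2\sigma^3}\big((r-\mu)^2-\sigma^2\big),$$

*the vector $\sqrt G(\hat g_G-a/\sigma)$ converges in law to the possibly degenerate Gaussian $\mathcal N(0,\operatorname{Cov}\psi)$, and $G\operatorname{Cov}(\hat g_G)\to\operatorname{Cov}\psi$.*

The original proof uses a Taylor expansion on the event $\hat\sigma^2\ge\sigma^2/2$ and a concentration bound on its complement. Appendix A instead multiplies through by $\hat\sigma$. The remainder is then an explicit quadratic expression, valid even when $\hat\sigma=0$.

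## 6 Limitations and Conclusion

The original proof of Theorem 1 is already short, and ours takes about the same space on the page. The simplification lies in what has to be established. The class-mean identity and the conditional law of the class means, which the original states without derivation, are no longer needed, and neither is total covariance. What remains is one substitution and the additivity of covariance for uncorrelated terms. Both proofs use the second moment of $\bar r$.

Theorem 1 is specific to two reward values, for which the class mean score is automatically affine in the reward. Theorem 3 retains its boundedness assumptions and is not uniform as $\sigma\downarrow0$. Both results concern the raw estimator at a fixed prompt and policy.

## AI Use Statement

An AI system produced the proofs and text. No numerical experiments or machine verification were performed.

## A Proof of the influence-function theorem

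*Proof.* Set $d=\hat\sigma-\sigma$ and $u=\hat g_G-a/\sigma$, and consider the centered averages

$$y=\bar r-\mu,\qquad \bar s=\frac1G\sum_is_i,\qquad P=\frac1G\sum_i(r_i-\mu)s_i-a,\qquad Q=\frac1G\sum_i(r_i-\mu)^2-\sigma^2.$$

In every group, the definitions give $\hat\sigma^2=\sigma^2+Q-y^2$ and $\hat\sigma\hat g_G=a+P-y\bar s$. Equivalently,

$$(\hat\sigma+\sigma)\,d=Q-y^2,\qquad \sigma u=P-y\bar s-d\,\hat g_G. \tag{5}$$

The first equation reads $d=(Q-y^2-d^2)/(2\sigma)$. In the second, write $d\,\hat g_G=da/\sigma+du$ and substitute this value of $d$ into $da/\sigma$. Since $P/\sigma-aQ/(2\sigma^3)$ is the sample average of $\psi$, we obtain

$$u=\frac1G\sum_i\psi(r_i,s_i)+\rho,\qquad \rho=\frac{a(y^2+d^2)}{2\sigma^3}-\frac{y\bar s+du}{\sigma}. \tag{6}$$

An average $\bar Z$ of $G$ centered, bounded, i.i.d. scalars satisfies

$$\mathbb E\bar Z^4=\frac{G\,\mathbb EZ^4+3G(G-1)(\mathbb EZ^2)^2}{G^4}=O(G^{-2}).$$

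Applied coordinatewise, this shows that $y,\bar s,P,Q$ are $O(G^{-1/2})$ in $L^4$. Also $\sum_iw_i^2\le1/G$, so Cauchy–Schwarz gives $\|\hat g_G\|\le S\sum_i|w_i|\le S$, as in Proposition 4 of Anonymous (2026). Then (5) yields

$$\sigma|d|\le|Q|+2R|y|,\qquad \sigma\|u\|\le\|P\|+S|y|+S|d|.$$

Hence $d$ and $u$ are also $O(G^{-1/2})$ in $L^4$, which proves convergence in mean and in probability.

Each term of $\rho$ is a constant times a product of two of these quantities, so $\rho=O(G^{-1})$ in $L^2$ by Cauchy–Schwarz. By (6), $\sqrt G\,u-G^{-1/2}\sum_i\psi(r_i,s_i)\to0$ in $L^2$. The normalized sum is centered, has covariance $\operatorname{Cov}\psi$ for every $G$, and converges in law to $\mathcal N(0,\operatorname{Cov}\psi)$ by the central limit theorem. A perturbation that vanishes in $L^2$ changes neither the limiting law nor the limiting covariance. □
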